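\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\weakly}{\rightharpoonup}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Id}{Id}

\title{Repairing the Forward-Douglas--Rachford-Forward Method\\ with a Step Size Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The forward-Douglas--Rachford-forward method of Ryu and V\~u seeks a zero of the sum of 2 maximal monotone operators and 1 monotone $\mu$-Lipschitz operator, but it can diverge. We ask whether a step size schedule can repair it. We first show that the method, in its standard variable-step form, converges weakly with the steps $\gamma/\sqrt n$ whenever $\gamma<1/\mu$ and the sum is maximal monotone. No cocoercivity, averaging, or additional stored vector is needed. We then show that both the exponent and the constant are sharp: the steps $\gamma n^{-p}$ fail for every $p\ne1/2$ and every $\gamma>0$, and the steps $\gamma/\sqrt n$ fail for every $\gamma>1/\mu$. We also give a single problem in the plane on which every constant step size fails.
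\end{abstract}

\section{Introduction}

We study the inclusion $0\in Ax+Bx+Cx$, where $A$ and $B$ are accessed through their resolvents and the monotone Lipschitz operator $C$ through forward evaluations. Ryu and V\~u \cite{RV} merged the Douglas--Rachford (DR) splitting \cite{LM} and the forward-backward-forward (FBF) splitting \cite{Tseng} into one iteration, called forward-Douglas--Rachford-forward (FDRF). Like DR and FBF, it carries a single vector from one iteration to the next. They proved convergence in 2 special cases and constructed, for each step size, a problem on which FDRF diverges.

Their remedy was a different method, built on the reflected forward steps of Malitsky and Tam \cite{MT}. Later methods followed this route \cite{RT,WXC}. Whether FDRF can be made to converge by varying its step size does not seem to have been asked.

We show that it can, and that exactly one power law does so. Steps that decay more slowly than $1/\sqrt n$ do not suppress the instability, while steps that decay faster do not damp rotations. The steps $\gamma/\sqrt n$ do both, and the threshold for $\gamma$ is the constant $1/\mu$ known from FBF.

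Section~\ref{s:problem} gives the setting and the results, and Section~\ref{s:prelim} collects tools. Section~\ref{s:conv} proves convergence. Section~\ref{s:exponent} rules out the other exponents, and Section~\ref{s:constant} rules out larger constants. Section~\ref{s:comparison} relates the method to existing ones.

\section{Problem Statement, Contribution, and Prior Work}\label{s:problem}

Let $\HH$ be a real Hilbert space and $\mu\in\left]0,\infty\right[$. The problem is to
\begin{equation}\label{e:prob}
\text{find } x\in\HH \quad\text{such that}\quad 0\in Ax+Bx+Cx .
\end{equation}
We use the following assumptions:
\begin{gather}
A,B\colon\HH\rightrightarrows\HH\text{ are maximal monotone},\tag{A1}\\
C\colon\HH\to\HH\text{ is monotone and $\mu$-Lipschitz},\tag{A2}\\
\zer(A+B+C)\neq\varnothing,\tag{A3}\\
A+B\text{ is maximal monotone}.\tag{A4}
\end{gather}
The first 3 are those of \cite{RV}. The last is the qualification condition of Lions and Mercier \cite{LM}. It holds, for example, if $\dom A$ meets the interior of $\dom B$.

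With step size $\gamma>0$, FDRF is
\begin{equation}\tag{FDRF}\label{e:FDRF}
\begin{cases}
x_n=J_{\gamma B}z_n\\
y_n=J_{\gamma A}(2x_n-z_n-\gamma Cx_n)\\
z_{n+1}=z_n+y_n-x_n-\gamma(Cy_n-Cx_n).
\end{cases}
\end{equation}
It converges if $B$ is $\kappa$-cocoercive and $\gamma^2\mu^2(1+\gamma/(2\kappa))<1$. It also converges if $B=N_V$ and $C=P_VCP_V$ for a closed subspace $V$ and $\gamma\mu<1$ \cite[Theorem 4.1]{RV}.

The vector $z_n=x_n+\gamma b_n$ encodes a pair $(x_n,b_n)\in\gra B$. The standard way to change the step size in a method of DR type is to keep this pair and rescale $z_n-x_n$ \cite{DY,LT,ABDT}. For FDRF this gives
\begin{equation}\tag{VFDRF}\label{e:V}
\begin{cases}
x_n=J_{\gamma_nB}z_n,\qquad b_n=(z_n-x_n)/\gamma_n\\
y_n=J_{\gamma_{n+1}A}\big(x_n-\gamma_{n+1}(b_n+Cx_n)\big)\\
z_{n+1}=y_n+\gamma_{n+1}(b_n+Cx_n-Cy_n)
\end{cases}
\end{equation}
for $n=1,2,\dots$, with $z_1\in\HH$ and positive steps $(\gamma_n)$. Constant steps give \eqref{e:FDRF}, and the cost of an iteration is unchanged.

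Our contribution is the following classification of the schedules $\gamma_n=\gamma n^{-p}$ under (A1)--(A4).
\begin{center}
\begin{tabular}{lll}
\hline
Schedule & Behavior of \eqref{e:V} & Result\\
\hline
$p<1/2$, any $\gamma>0$ & $\|x_n\|\to\infty$ on some problem & Theorem~\ref{t:exponent}\\
$p=1/2$, $\gamma<1/\mu$ & weak convergence to a solution on every problem & Theorem~\ref{t:conv}\\
$p=1/2$, $\gamma>1/\mu$ & $\|x_n\|\to\infty$ on some problem & Theorem~\ref{t:constant}\\
$p>1/2$, any $\gamma>0$ & $x_n$ stays away from the solution on some problem & Theorem~\ref{t:exponent}\\
\hline
\end{tabular}
\end{center}
For the one remaining pair, $p=1/2$ and $\gamma=1/\mu$, we prove boundedness and an ergodic estimate but do not decide weak convergence. We also show that (A4) cannot be dropped. Finally, Ryu and V\~u noted that their counterexample leaves room for a constant step size chosen after inspecting $A$, $B$, and $C$. Theorem~\ref{t:plane} excludes this.

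The closest earlier work is on variable steps in related methods. Lorenz and Tran-Dinh \cite{LT} proved weak convergence of \eqref{e:V} for $C=0$ and steps of bounded variation that stay away from $0$. The relocated fixed-point iterations of Atenas, Bauschke, Dao, and Tam \cite{ABDT} and Atenas, Dao, and Tam \cite{ADT} cover more operators and cocoercive terms, again for steps with a positive limit. Davis and Yin \cite{DY} used the same rescaling with vanishing steps to accelerate their 3-operator splitting. They allow a Lipschitz $C$ when $B$ is strongly monotone. Vanishing steps also appear in the ergodic theorem of Passty \cite{Passty} and in the nonconvex analysis of Atenas and Solodov \cite{AS}.

Our Lyapunov function has the form used in \cite{DY,LT}. What is new is that the decrease of its weight stabilizes an otherwise divergent method, and that the iterates themselves converge although the steps vanish and no operator is strongly monotone.

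\section{Preliminaries}\label{s:prelim}

Our notation follows \cite{BC}. In particular, $J_A=(\Id+A)^{-1}$ is the resolvent of $A$, and $N_V$ and $P_V$ are the normal cone operator of and the projection onto a closed convex set $V$. We regard complex Hilbert spaces as real ones. We use these facts from \cite{BC}.
\begin{itemize}
\item Every monotone operator has a maximal monotone extension. A monotone operator $A$ is maximal if and only if $\Id+A$ is onto (Theorems 20.21 and 21.1).
\item A continuous monotone map on $\HH$ is maximal, and adding it to a maximal monotone operator preserves maximality (Corollaries 20.28 and 25.5).
\item The graph of a maximal monotone operator is sequentially closed in $\HH^{\rm weak}\times\HH^{\rm strong}$ (Proposition 20.38).
\item (Opial's lemma.) If the distance from a sequence to each point of a nonempty set converges, and all its weak sequential cluster points lie in that set, then it converges weakly to a point of the set (Lemma 2.47).
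\end{itemize}

For the iterates of \eqref{e:V}, define
\[
r_n:=x_n-y_n,\qquad c_n:=Cx_n-Cy_n,\qquad a_n:=\frac{x_n-z_{n+1}}{\gamma_{n+1}},\qquad
\delta_n:=\frac1{\gamma_{n+1}^2}-\frac1{\gamma_n^2}.
\]
The definition of the resolvent gives $b_n\in Bx_n$ and $a_n\in(A+C)y_n$.

Two of our counterexamples prescribe the trajectory first and obtain the operator by extension, in the manner of Genel and Lindenstrauss \cite{GL}.

\begin{lemma}\label{l:realize}
Let $B$ be maximal monotone, let $C$ be bounded, linear, and skew, and let $(z_n)$ be any sequence in $\HH$. Define $x_n,b_n$ by the first line of \eqref{e:V}, and set
\begin{equation}\label{e:realize}
y_n:=x_n+(\Id-\gamma_{n+1}C)^{-1}(z_{n+1}-x_n-\gamma_{n+1}b_n),\qquad
a_n:=\frac{x_n-z_{n+1}}{\gamma_{n+1}}.
\end{equation}
Suppose a monotone set $\Gamma\subset\HH\times\HH$ contains every $(y_n,a_n)$. Then there is a maximal monotone $A$ with $\Gamma\subset\gra(A+C)$ for which \eqref{e:V} generates these sequences.
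\end{lemma}
\begin{proof}
Extend $\Gamma$ to a maximal monotone operator $\tilde A$. Since $-C$ is monotone and continuous, $A:=\tilde A-C$ is maximal monotone. The definition of $y_n$ rearranges to the third line of \eqref{e:V}. Hence
\[
x_n-\gamma_{n+1}(b_n+Cx_n)-y_n=\gamma_{n+1}(a_n-Cy_n)\in\gamma_{n+1}Ay_n,
\]
which is the second line.
\end{proof}

\section{Steps $\gamma/\sqrt n$: Convergent for $\gamma<1/\mu$}\label{s:conv}

We allow any steps, possibly depending on the iterates, for which there are constants $M\in\left]0,\infty\right[$ and $\theta\in\left]0,1\right]$ such that
\begin{equation}\tag{S}\label{e:S}
0\le\delta_n\le M\qquad\text{and}\qquad\|c_n\|^2\le\theta\delta_n\|r_n\|^2\qquad\text{for all }n.
\end{equation}
Such steps are nonincreasing. The schedule $\gamma_n=\gamma/\sqrt n$ has $\delta_n=\gamma^{-2}$, so for $\gamma\le1/\mu$ it satisfies \eqref{e:S} with $\theta=\gamma^2\mu^2$. Define
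\[
E_n(x,b):=\|x_n-x\|^2+\gamma_n^2\|b_n-b\|^2 .
\]

\begin{lemma}\label{l:descent}
Assume (A1), (A2), and \eqref{e:S}. If $a\in(A+C)x$ and $b\in Bx$, then
\begin{equation}\label{e:descent}
E_{n+1}(x,b)+2\gamma_{n+1}\scal{y_n-x}{a+b}\le E_n(x,b)-(1-\theta)\|r_n\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Set $X=x_n-x$, $Y=y_n-x$, and $Z=z_{n+1}-x-\gamma_{n+1}b$. Then
\[
X-Y=r_n,\qquad X-Z=\gamma_{n+1}(a_n+b),\qquad Z-Y=\gamma_{n+1}(b_n-b+c_n).
\]
Monotonicity of $A+C$ gives
\[
2\gamma_{n+1}\scal{Y}{a+b}\le2\scal{Y}{X-Z}=\|X\|^2-\|r_n\|^2-\|Z\|^2+\|Z-Y\|^2 .
\]
Since $Z=(x_{n+1}-x)+\gamma_{n+1}(b_{n+1}-b)$, monotonicity of $B$ gives $\|Z\|^2\ge E_{n+1}(x,b)$. By \eqref{e:S} and the Cauchy--Schwarz inequality in $\RR^2$,
\begin{align}
\|Z-Y\|^2&\le\gamma_{n+1}^2\big(\|b_n-b\|+\sqrt{\theta\delta_n}\,\|r_n\|\big)^2\notag\\
&\le\gamma_{n+1}^2(\gamma_n^{-2}+\delta_n)\big(\gamma_n^2\|b_n-b\|^2+\theta\|r_n\|^2\big).\label{e:CS}
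\end{align}
As $\gamma_{n+1}^2(\gamma_n^{-2}+\delta_n)=1$, these estimates combine to \eqref{e:descent}.
\end{proof}

Under (A3) we can take $a+b=0$. Then $E_n(x,b)$ is nonincreasing, and for $\theta<1$ we conclude that
\begin{equation}\label{e:bounded}
(x_n)\text{ and }(\gamma_nb_n)\text{ are bounded},\qquad\sum_n\|r_n\|^2<\infty .
\end{equation}

When $\gamma_n\to0$, this does not suffice for the usual closed graph argument. We know neither that $(b_n)$ is bounded nor that the residual $a_n+b_n=r_n/\gamma_{n+1}-c_n$ tends to $0$. Instead we compare the trajectory with a shifted copy of itself.

\begin{lemma}\label{l:shift}
Assume (A1)--(A3), \eqref{e:S} with $\theta<1$, and $\gamma_n\to0$. Then, for every $T>0$,
\[
\lim_{N\to\infty}\ \max_{0\le k\le T/\gamma_N}\|x_{N+k}-x_N\|=0 .
\]
\end{lemma}
\begin{proof}
Set $\xi_n=x_{n+1}-x_n$ and $\eta_n=\gamma_{n+1}(b_{n+1}-b_n)$. From $z_{n+1}=x_{n+1}+\gamma_{n+1}b_{n+1}$ we get
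\begin{equation}\label{e:incr}
\gamma_{n+1}(a_n+b_{n+1})=-\xi_n,\qquad y_n-x_{n+1}=\eta_n-\gamma_{n+1}c_n=-r_n-\xi_n .
\end{equation}
Since $\gamma_{n+1}^2\delta_n\le1$, we have $\gamma_{n+1}\|c_n\|\le\|r_n\|$ and thus $\|\xi_n+\eta_n\|\le2\|r_n\|$. Monotonicity of $B$ gives $\scal{\xi_n}{\eta_n}\ge0$, so
\begin{equation}\label{e:xieta}
\|\xi_n\|^2+\|\eta_n\|^2\le4\|r_n\|^2 .
\end{equation}

Given $N$, let
\[
\varepsilon=\gamma_N,\qquad\ell=\Big\lfloor\frac1{2M\varepsilon^2}\Big\rfloor,\qquad
\sigma_N=\Big(\sum_{j\ge N-\ell}\|r_j\|^2\Big)^{1/2}.
\]
Because $\varepsilon^{-2}\le\gamma_1^{-2}+MN$, we have $N-\ell\to\infty$ and $\sigma_N\to0$. Take $N$ so large that $N-\ell\ge1$ and $\ell\ge\max\{1/(4M\varepsilon^2),\,T/\varepsilon\}$. For $|j-N|\le\ell$ we have $|\gamma_j^{-2}-\varepsilon^{-2}|\le\varepsilon^{-2}/2$. These steps therefore satisfy $\gamma_j^2\le2\varepsilon^2$, and the ratio of any two of them is at most $2$.

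Fix an integer $k$ with $1\le k\le T/\varepsilon$, and define
\[
F_n:=\|x_n-x_{n+k}\|^2+\gamma_n^2\|b_n-b_{n+k}\|^2,\qquad N-\ell\le n\le N.
\]
Below, $K$ denotes constants independent of $N$, $k$, and $n$. By \eqref{e:bounded}, $F_n\le K$. We show that $F_n$ hardly increases on this range and is small somewhere in it.

Let $N-\ell\le n<N$ and $m=n+k$. Set $s_n=\|r_n\|+\|r_m\|$ and $\omega=\gamma_{n+1}/\gamma_{m+1}\in[1,2]$. Then
\[
\omega-1\le\omega^2-1\le Mk\gamma_{n+1}^2\le2MT\varepsilon .
\]
Write $X=x_{n+1}-x_{m+1}$, $Y=y_n-y_m$, and $Z=\gamma_{n+1}(b_{n+1}-b_{m+1})$, so that $F_{n+1}=\|X\|^2+\|Z\|^2$. By \eqref{e:incr},
\[
\gamma_{n+1}(a_n-a_m)=-\xi_n+\omega\xi_m-Z,\qquad
Y-X=\eta_n-\eta_m-\gamma_{n+1}c_n+\gamma_{m+1}c_m .
\]
Monotonicity of $A+C$ and $B$ gives $\gamma_{n+1}\scal{Y}{a_n-a_m}+\scal XZ\ge0$. Substituting,
\[
\scal{Y}{\xi_n-\omega\xi_m}+\scal{Z}{\eta_n-\eta_m}
\le\scal{Z}{\gamma_{n+1}c_n-\gamma_{m+1}c_m}\le\gamma_{n+1}\mu s_n\|Z\| .
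\]
By \eqref{e:incr} and \eqref{e:xieta}, $\|X-Y\|\le3s_n$ and $\|\xi_n-\omega\xi_m\|\le4s_n$. So replacing $Y$ by $X$ on the left costs at most $12s_n^2$. Moreover,
\[
x_n-x_m=X-(\xi_n-\xi_m),\qquad\gamma_{n+1}(b_n-b_m)=Z-(\eta_n-\omega\eta_m).
\]
Using $\gamma_{n+1}\le\gamma_n$, we obtain
\begin{align*}
\tfrac12(F_{n+1}-F_n)&\le\scal{X}{\xi_n-\xi_m}+\scal{Z}{\eta_n-\omega\eta_m}\\
&=\scal{X}{\xi_n-\omega\xi_m}+\scal{Z}{\eta_n-\eta_m}+(\omega-1)\big(\scal X{\xi_m}-\scal Z{\eta_m}\big)\\
&\le12s_n^2+\big(\gamma_{n+1}\mu+2(\omega-1)\big)s_n\sqrt{F_{n+1}}\\
&\le K(s_n^2+\varepsilon s_n).
\end{align*}
Over the $\ell$ indices $N-\ell\le n<N$, we have $\sum s_n^2\le4\sigma_N^2$ and $\sum\varepsilon s_n\le2\varepsilon\sqrt\ell\,\sigma_N\le K\sigma_N$. Hence
\begin{equation}\label{e:almost}
F_N\le\min_{N-\ell\le n<N}F_n+K(\sigma_N^2+\sigma_N).
\end{equation}

On the other hand, the triangle inequality in $\HH\times\HH$ and \eqref{e:xieta} give $\sqrt{F_n}\le4\sum_{i=0}^{k-1}\|r_{n+i}\|$. Averaging over $n$, with the Cauchy--Schwarz inequality for each $i$, yields
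\[
\min_{N-\ell\le n<N}\sqrt{F_n}\le\frac{4k\sigma_N}{\sqrt\ell}\le8T\sqrt M\,\sigma_N .
\]
Together with \eqref{e:almost}, this gives $\|x_{N+k}-x_N\|^2\le F_N\le K(\sigma_N^2+\sigma_N)\to0$, uniformly in $k$.
\end{proof}

Lemma~\ref{l:shift} lets us pass from averages over long windows to the iterates. This is the principle behind Bruck's weak convergence criterion for nonexpansive maps \cite{Bruck}.

\begin{theorem}\label{t:conv}
Assume (A1)--(A4). Let $\gamma_n=\gamma/\sqrt n$ with $\gamma\in\left]0,1/\mu\right[$ or, more generally, assume \eqref{e:S} with $\theta<1$. Then, for every $z_1\in\HH$, the iterates of \eqref{e:V} satisfy $x_n\weakly x_\star$ and $y_n\weakly x_\star$ for some $x_\star\in\zer(A+B+C)$.
\end{theorem}
\begin{proof}
Since $r_n\to0$, it suffices to consider $(x_n)$. Let $\gamma_\infty=\lim\gamma_n$.

(i) Suppose $\gamma_\infty=0$. Take $(x,v)\in\gra(A+B+C)$ and write $v=a+b$ with $a\in(A+C)x$ and $b\in Bx$. By \eqref{e:bounded}, $\overline E:=\sup_nE_n(x,b)$ is finite. Fix $T>0$ and let $k=\lfloor T/\gamma_N\rfloor$. Summing \eqref{e:descent} gives
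\[
2\sum_{n=N}^{N+k-1}\gamma_{n+1}\scal{y_n-x}{v}\le\overline E .
\]
In this sum $1\le(\gamma_N/\gamma_{n+1})^2\le1+MT\gamma_N$, so the total weight $\sum\gamma_{n+1}$ tends to $T$ as $N\to\infty$. By Lemma~\ref{l:shift}, $y_n-x_N\to0$ uniformly over the summation range. Thus $\limsup_N\scal{x_N-x}{v}\le\overline E/(2T)$.

Letting $T\to\infty$, we see that every weak sequential cluster point $\bar x$ of $(x_n)$ satisfies
\[
\scal{x-\bar x}{v}\ge0\qquad\text{for all }(x,v)\in\gra(A+B+C).
\]
By (A2) and (A4), $A+B+C$ is maximal monotone. Hence $\bar x\in\zer(A+B+C)$.

Let $\bar x$ and $\hat x$ be two such cluster points. Choose $\bar b\in B\bar x$ with $-\bar b\in(A+C)\bar x$, and choose $\hat b$ likewise. The sequences $E_n(\bar x,\bar b)$ and $E_n(\hat x,\hat b)$ converge by Lemma~\ref{l:descent}. Since $(\gamma_nb_n)$ is bounded and $\gamma_n\to0$, their difference is
\[
2\scal{x_n}{\hat x-\bar x}+\|\bar x\|^2-\|\hat x\|^2+o(1).
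\]
So $\scal{x_n}{\hat x-\bar x}$ converges, which forces $\bar x=\hat x$. The bounded sequence $(x_n)$ therefore converges weakly to a solution.

(ii) Suppose $\gamma_\infty>0$. Here we follow the standard argument \cite{Svaiter,LT}. The sequence $(b_n)$ is bounded and $a_n+b_n\to0$. The operator
\[
\mathcal K(y,b):=\big((A+C)y+b\big)\times\big(B^{-1}b-y\big)
\]
is maximal monotone, and $(a_n+b_n,r_n)\in\mathcal K(y_n,b_n)$. So every weak sequential cluster point of $(x_n,b_n)$ lies in $\zer\mathcal K$. For $(x,b)\in\zer\mathcal K$, Lemma~\ref{l:descent} shows that $\|x_n-x\|^2+\gamma_\infty^2\|b_n-b\|^2$ converges. Opial's lemma completes the proof.
\end{proof}

Condition \eqref{e:S} can be met without knowing $\mu$. Fix $\theta\in\left]0,1\right[$ and $\gamma_1>0$. At iteration $n$, try $\delta_n=0,1,2,4,\dots$ with $\gamma_{n+1}=(\gamma_n^{-2}+\delta_n)^{-1/2}$, and accept the first value for which $\|c_n\|^2\le\theta\delta_n\|r_n\|^2$. The accepted value is at most $\max\{1,2\mu^2/\theta\}$. When $C=0$, the step never changes and the method is exactly DR.

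For $\gamma_n=\gamma/\sqrt n$ with $\gamma\le1/\mu$, including the endpoint, Lemma~\ref{l:descent} shows that $(x_n)$ is bounded under (A1)--(A3). Summing \eqref{e:descent} also gives, for all $a\in(A+C)x$ and $b\in Bx$,
\[
\scal{\bar y_n-x}{a+b}\le\frac{E_1(x,b)}{2\sum_{j=1}^n\gamma_{j+1}}=O(n^{-1/2}),\qquad
\bar y_n:=\frac{\sum_{j=1}^n\gamma_{j+1}y_j}{\sum_{j=1}^n\gamma_{j+1}}.
\]

The decrease of the steps plays the role that cocoercivity plays in \cite{RV}. If $B$ is $\kappa$-cocoercive, the weight $\gamma_n^2$ in $E_n$ can be raised to $\gamma_n^2+2\kappa\gamma_n$. With a constant step, $\delta_n$ in \eqref{e:CS} is then replaced by $\gamma^{-2}-(\gamma^2+2\kappa\gamma)^{-1}$. This exceeds $\mu^2$ exactly when $\gamma^2\mu^2(1+\gamma/(2\kappa))<1$, which is the bound of Ryu and V\~u.

Svaiter \cite{Svaiter} showed that DR with a constant step does not need (A4). With our schedule it is needed, even when $C=0$.

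\begin{proposition}\label{p:A4}
Let $\gamma_n=\gamma/\sqrt n$ with $\gamma>0$. There is a problem in $\RR^2$ satisfying (A1)--(A3), with $C=0$, and a starting point for which $(x_n)$ converges to a point outside $\zer(A+B+C)$.
\end{proposition}
\begin{proof}
Let $B=N_{\RR\times\{0\}}$ and
\[
\beta_n=\sum_{j=1}^n\frac1j,\qquad d_n=\frac{\gamma_{n+1}}{n+1},\qquad w_n=d_n\beta_{n+1},\qquad
q_n=1+\sum_{j\ge n}\gamma_{j+1}w_j .
\]
For $z_n=(q_n,\gamma_n\beta_n)$ we have $x_n=(q_n,0)\to(1,0)$, and \eqref{e:realize} gives $y_n=(q_{n+1},d_n)$ and $a_n=(w_n,-\beta_{n+1})$. All 4 coordinates decrease with $n$, and $\scal{y_n}{a_n}=(q_{n+1}-1)w_n\ge0$. So these pairs and the origin of $\HH\times\HH$ form a monotone set. Lemma~\ref{l:realize} provides $A$, and $0\in\zer(A+B)$.

If $(1,0)$ were a solution, then $(0,t)\in A(1,0)$ for some $t\in\RR$. Monotonicity would give
\[
0\le\scal{y_n-(1,0)}{a_n-(0,t)}=d_n\big((q_{n+1}-2)\beta_{n+1}-t\big),
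\]
which is false for large $n$.
\end{proof}

\section{Other Exponents: Divergent for Every $\gamma$}\label{s:exponent}

We begin with constant steps. The example of \cite[Theorem 4.2]{RV} takes $A=N_{\{0\}}$ and skew operators $B$ and $C$, with $B$ depending on $\gamma$. We remove this dependence by letting the skew part of $B$ grow near the solution.

\begin{theorem}\label{t:plane}
For every $\mu>0$, there is a problem in $\RR^2$ satisfying (A1)--(A4), with $B$ continuous and strongly monotone, such that the sequence $(x_n)$ of \eqref{e:FDRF} diverges for every $\gamma>0$ and every $z_1\ne0$.
\end{theorem}
\begin{proof}
Identify $\RR^2$ with $\CC$. Let $A=N_{\{0\}}$, $Cx=i\mu x$, $B0=0$, and
\[
Bx=\big(1+i\beta(|x|)\big)x\quad(x\ne0),\qquad\beta(t)=\log(1+1/t).
\]
Then $B$ is continuous. Since $|t\beta'(t)|\le1$, its derivative at $x=te$, with $t>0$ and $|e|=1$, satisfies
\[
\scal{h}{B'(x)h}=|h|^2+t\beta'(t)\scal eh\scal{ie}h\ge\tfrac12|h|^2 .
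\]
Integration along segments avoiding $0$, followed by continuity, shows that $B$ is strongly monotone. Also $A+B=A+B+C=N_{\{0\}}$, so (A1)--(A4) hold.

We have $y_n=0$ and $z_{n+1}=z_n-(1-i\gamma\mu)x_n$. With $\beta_n=\beta(|x_n|)$,
\[
z_n=(1+\gamma+i\gamma\beta_n)x_n,\qquad z_{n+1}=\gamma\big(1+i(\beta_n+\mu)\big)x_n .
\]
By induction no $x_n$ or $z_n$ vanishes, and
\[
|z_{n+1}|^2-|z_n|^2=(2\gamma^2\mu\beta_n+\gamma^2\mu^2-1-2\gamma)|x_n|^2 .
\]
Suppose $(x_n)$ converges. Then $z_n=x_n+\gamma Bx_n$ converges too, so $z_{n+1}-z_n\to0$. This gives $x_n\to0$ and $z_n\to0$. But then $\beta_n\to\infty$, so $|z_n|$ is eventually increasing, a contradiction.
\end{proof}

Two linear problems exclude all exponents other than $1/2$.

\begin{theorem}\label{t:exponent}
Let $\mu>0$, and run \eqref{e:V} with $\gamma_n=\gamma n^{-p}$.
\begin{itemize}
\item[(i)] There is a problem satisfying (A1)--(A4) and a starting point such that $\|x_n\|\to\infty$ for all $p<1/2$ and all $\gamma>0$.
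\item[(ii)] There is a problem in $\RR^2$ satisfying (A1)--(A4), with unique solution $0$, such that $\|x_n\|$ has a positive limit for all $p>1/2$, all $\gamma>0$, and all $z_1\ne0$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $\HH$ be the space of square-summable complex sequences $(x(k))_{k\ge1}$. Let $A=N_{\{0\}}$, $Cx=i\mu x$, and $(Bx)(k)=ikx(k)$ on its natural domain. The operator $B$ is monotone and $\Id+B$ is onto. Since $A+B=N_{\{0\}}$, (A1)--(A4) hold. Start at $z_1(k)=1/k$. Again $y_n=0$, so
\begin{equation}\label{e:mode}
x_{n+1}(k)=\frac{i\gamma_{n+1}(k+\mu)}{1+i\gamma_{n+1}k}\,x_n(k).
\end{equation}
Given $n$, choose $k=\lceil\mu^{-1}\max_{j\le n}\gamma_j^{-2}\rceil$. For $j\le n$ we have $(k+\mu)^2/(k^2+\gamma_j^{-2})\ge1+\mu/k$. Therefore
\[
\|x_n\|^2\ge|x_n(k)|^2\ge\frac{(1+\mu/k)^{n-1}}{k^2(1+\gamma^2k^2)} .
\]
Since $k=O(n^q)$ with $q=\max\{2p,0\}<1$, the right side tends to infinity.

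(ii) Let $\HH=\CC$, $A=B=0$, and $Cx=i\mu x$. With $t_n=\gamma_{n+1}\mu$,
\begin{equation}\label{e:rotation}
x_{n+1}=(1-it_n-t_n^2)x_n,\qquad|x_{n+1}|^2=(1-t_n^2+t_n^4)|x_n|^2 .
\end{equation}
The factors are at least $3/4$ and $\sum t_n^2<\infty$, so their product has a positive limit.
\end{proof}

\section{Steps $\gamma/\sqrt n$: Divergent for $\gamma>1/\mu$}\label{s:constant}

To show that the constant is sharp, we construct a trajectory in $L^2=L^2(\RR)$ that consists of a traveling bump of slowly growing amplitude. The main task is to choose its shape so that Lemma~\ref{l:realize} applies.

Let $H^1=\{u\in L^2:u'\in L^2\}$. For $\phi\in C_c^\infty(\RR)$, write
\[
U_h\phi:=\phi(\cdot+h),\qquad D_\phi(h):=\|U_h\phi-\phi\|^2,\qquad h_*:=\min\{1,h\}.
\]
If $\phi\ne0$, then $D_\phi$ is smooth and positive on $\left]0,\infty\right[$, equals $2\|\phi\|^2$ for large $h$, and satisfies $D_\phi(h)/h^2\to\|\phi'\|^2$ as $h\to0$. So $D_\phi(h)$ lies between two positive multiples of $h_*^2$.

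\begin{lemma}\label{l:profile}
Let $\chi,\nu>0$. There are a nonzero $f\in C_c^\infty(\RR)$ and $\alpha,c_0>0$ such that, with $g=f'$,
\[
\Phi(h):=\chi D_g(h)+\nu hD_g'(h)-\tfrac12D_{g'}(h)-\alpha\nu\big(D_f(h)+D_g(h)\big)\ge c_0h_*^2
\qquad\text{for all }h>0.
\]
\end{lemma}
\begin{proof}
Take a nonzero, even $\phi\in C_c^\infty(\RR)$ that is supported in $[-1,1]$ and nonincreasing on $\left[0,\infty\right[$. For $R\ge1$, let $\phi_R=R^{-1}\phi(\cdot/R)$ and $g_0=\phi-\phi_R$. Then $\int g_0=0$ and $D_{g_0}=2\|g_0\|^2-2\,g_0*g_0$. Constants $K$ below do not depend on $R$ or $h$.

The functions $\phi*\phi$ and $\phi_R*\phi_R$ are nonincreasing on $\left[0,\infty\right[$, as one sees by writing $\phi$ as a superposition of indicators of centered intervals. Hence $D_{g_0}'\ge4\psi'$ there, where $\psi=\phi*\phi_R$. The function $\psi$ is even and supported in $[-2R,2R]$, with $|\psi'|\le K/R^2$ and $|\psi''|\le K/R^3$. Thus
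\[
hD_{g_0}'(h)\ge-Kh_*^2/R .
\]
Also $D_{\phi_R}(h)\le\min\{4\|\phi_R\|^2,h^2\|\phi_R'\|^2\}\le Kh_*^2/R$. Since $\sqrt{D_{g_0}}\ge\sqrt{D_\phi}-\sqrt{D_{\phi_R}}$, we get $D_{g_0}(h)\ge h_*^2/K$ for large $R$. We can therefore fix $R$ such that
\[
\nu hD_{g_0}'(h)\ge-\tfrac\chi2D_{g_0}(h)\qquad\text{for all }h>0 .
\]

The dilation $g=g_0(\cdot/L)$ satisfies the same inequality, and
\[
\sup_{h>0}\frac{D_{g'}(h)}{D_g(h)}=\frac1{L^2}\sup_{h>0}\frac{D_{g_0'}(h)}{D_{g_0}(h)}<\infty .
\]
Fix $L$ such that $D_{g'}\le\frac\chi2D_g$. Since $\int g=0$, the function $f(t)=\int_{-\infty}^tg$ lies in $C_c^\infty(\RR)$. Finally, fix $\alpha>0$ such that $\alpha\nu(D_f+D_g)\le\frac\chi8D_g$. Then $\Phi\ge\frac\chi8D_g$.
\end{proof}

\begin{theorem}\label{t:constant}
Let $\gamma_n=\gamma/\sqrt n$ with $\gamma>1/\mu$. There is a problem in a separable Hilbert space satisfying (A1)--(A4), and a starting point, for which \eqref{e:V} gives $\|x_n\|\to\infty$. The problem has a unique solution, $B$ is the normal cone operator of a closed subspace, and $C$ is linear and skew.
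\end{theorem}
\begin{proof}
Multiplying $A,B,C$ by a positive number and dividing the steps by it does not change $(x_n)$. So assume $\mu=1$ and $\gamma>1$. Set
\[
\nu=\frac1{2\gamma^2},\qquad\chi=\frac12-\nu>0,
\]
and take $f,g,\alpha,c_0,\Phi$ from Lemma~\ref{l:profile}.

\medskip\noindent\emph{Step 1: The trajectory.}
Let $\HH=L^2\times L^2\times\RR$, let $B=N_V$ with $V=L^2\times\{0\}\times\{0\}$, and let $C(u,v,t)=(v,-u,0)$. With $\tau_n=\gamma_1+\dots+\gamma_n$ and a constant $S>0$ to be chosen, prescribe
\[
z_n=\big(\gamma_n^{-\alpha}U_{\tau_n}f,\ \gamma_n^{-\alpha}U_{\tau_n}g,\ S4^{-n}\big).
\]
Then $x_n=P_Vz_n$ and $\|x_n\|=\gamma_n^{-\alpha}\|f\|\to\infty$. Define $y_n$ and $a_n$ by \eqref{e:realize}. Superscripts denote their components, and hats denote their projections onto $L^2\times L^2$.

Write $\varepsilon=\gamma_{n+1}$. Then $\gamma_{n+1}/\gamma_n=\lambda(\varepsilon):=\sqrt{1-2\nu\varepsilon^2}$. Define
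\[
P(\varepsilon)=\frac{f-\lambda(\varepsilon)^\alpha U_{-\varepsilon}f}{\varepsilon},\quad
Q(\varepsilon)=\frac{g-\lambda(\varepsilon)^{1+\alpha}U_{-\varepsilon}g}{\varepsilon},\quad
W(\varepsilon)=\frac{Q(\varepsilon)-\varepsilon P(\varepsilon)}{1+\varepsilon^2}.
\]
These extend to smooth maps $[0,\gamma_2]\to H^1$. Taylor expansion in $H^1$ gives
\begin{equation}\label{e:taylor}
\begin{aligned}
P(\varepsilon)&=g+\varepsilon P_1+O(\varepsilon^2),& P_1&=\alpha\nu f-\tfrac12g',\\
W(\varepsilon)&=g'+\varepsilon W_1+O(\varepsilon^2),& W_1&=\big((1+\alpha)\nu-1\big)g-\tfrac12g''.
\end{aligned}
\end{equation}
The first two components of $z_{n+1}-x_n-\varepsilon b_n$ are $\varepsilon^{1-\alpha}U_{\tau_{n+1}}(P,Q)$. On $L^2\times L^2$ we have $(\Id-\varepsilon C)^{-1}=(\Id+\varepsilon C)/(1+\varepsilon^2)$. Therefore
\begin{equation}\label{e:ya}
\hat y_n=\varepsilon^{-\alpha}U_{\tau_{n+1}}\big(f+\varepsilon^2W(\varepsilon),\ \varepsilon W(\varepsilon)\big),\qquad
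\hat a_n=-\varepsilon^{-\alpha}U_{\tau_{n+1}}\big(P(\varepsilon),\ g/\varepsilon\big).
\end{equation}
The third components are
\[
y_n^3=-S4^{-n}\big(\lambda(\varepsilon)-\tfrac14\big),\qquad a_n^3=-S4^{-n-1}\sqrt{n+1}/\gamma .
\]
Since $1/\sqrt2\le\lambda(\varepsilon)\le1$, both sequences are negative and strictly increasing.

\medskip\noindent\emph{Step 2: Monotonicity for large indices.}
For $n<m$, let
\[
G_n=\scal{\hat y_n}{\hat a_n},\qquad G_{nm}=\scal{\hat y_m-\hat y_n}{\hat a_m-\hat a_n},\qquad h=\tau_{m+1}-\tau_{n+1}.
\]
Write $\Phi(\infty)\ge c_0$ for the constant value of $\Phi$ at large arguments. From \eqref{e:taylor}, \eqref{e:ya}, and integration by parts,
\begin{equation}\label{e:Gn}
G_n=-\varepsilon^{1-2\alpha}\big(\scal f{P_1}+\scal{W_1}g+O(\varepsilon)\big)
=\varepsilon^{1-2\alpha}\big(\tfrac12\Phi(\infty)+O(\varepsilon)\big).
\end{equation}
So $G_n>0$ for large $n$. The functions $f,g,P(\varepsilon),W(\varepsilon)$ are supported in one interval, of length $\Lambda$ say, independent of $n$. If $h\ge\Lambda$, the cross terms vanish and $G_{nm}=G_n+G_m$.

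Now let $h<\Lambda$. All $O$-terms below are uniform in such pairs $n<m$. Set $\varepsilon'=\gamma_{m+1}$ and $\omega=\varepsilon/\varepsilon'$. Summing
\[
\frac1{\gamma_j}-\frac1{\gamma_{j-1}}=\frac{1-\lambda(\gamma_j)}{\gamma_j}=\nu\gamma_j+O(\gamma_j^3)
\]
over $n+2\le j\le m+1$ gives $\omega=1+\nu\varepsilon h+O(\varepsilon^3h)$ and $\varepsilon-\varepsilon'=O(\varepsilon^2h)$.

Write $\Delta=U_h-\Id$, and recall that $\|\Delta u\|\le h\|u'\|$ for $u\in H^1$. For a fixed real $s$ and a smooth $H^1$-valued map $Z(\varepsilon)=Z_0+\varepsilon Z_1+O(\varepsilon^2)$, we get in $L^2$
\begin{align*}
\omega^sU_hZ(\varepsilon')-Z(\varepsilon)
&=\Delta Z(\varepsilon)+(\omega^s-1)U_hZ(\varepsilon')+U_h\big(Z(\varepsilon')-Z(\varepsilon)\big)\\
&=\Delta Z_0+\varepsilon\Delta Z_1+s\nu\varepsilon h\,U_hZ_0+O(\varepsilon^2h).
\end{align*}
Apply this to the 4 components in \eqref{e:ya}, with $(Z,s)$ equal to $(f+\varepsilon^2W,\alpha)$, $(P,\alpha)$, $(W,\alpha-1)$, and $(g,\alpha+1)$. Each resulting expression is $O(h)$, so
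\begin{align*}
-\varepsilon^{2\alpha}G_{nm}
={}&\big\langle\Delta f+\alpha\nu\varepsilon hU_hf,\ \Delta g+\varepsilon\Delta P_1+\alpha\nu\varepsilon hU_hg\big\rangle\\
&+\big\langle\Delta g'+\varepsilon\Delta W_1+(\alpha-1)\nu\varepsilon hU_hg',\ \Delta g+(\alpha+1)\nu\varepsilon hU_hg\big\rangle+O(\varepsilon^2h^2).
\end{align*}
For $\phi\in C_c^\infty(\RR)$, differentiation in $h$ and integration by parts give
\[
\scal{\Delta\phi}{\Delta\phi'}=0,\qquad\scal{\Delta\phi}{\Delta\phi''}=-D_{\phi'},\qquad
\scal{\Delta\phi}{U_h\phi'}=-\scal{U_h\phi}{\Delta\phi'}=\tfrac12D_\phi' .
\]
Up to $O(\varepsilon^2h^2)$, the two inner products above are therefore
\[
\varepsilon\big(\alpha\nu D_f+\tfrac12D_g\big)\qquad\text{and}\qquad
\varepsilon\Big(\big((1+\alpha)\nu-1\big)D_g+\tfrac12D_{g'}-\nu hD_g'\Big).
\]
Their sum is $-\varepsilon\Phi(h)$. Hence
\[
G_{nm}=\varepsilon^{1-2\alpha}\big(\Phi(h)+O(\varepsilon h^2)\big).
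\]
Since $\Phi(h)\ge c_0h^2/\max\{1,\Lambda^2\}$ for $h<\Lambda$, this is positive for small $\varepsilon$. Altogether, there is $n_0$ such that $G_n>0$ and $G_{nm}>0$ whenever $n_0\le n<m$.

\medskip\noindent\emph{Step 3: Monotonicity for all indices.}
We have
\[
\scal{y_m-y_n}{a_m-a_n}=G_{nm}+(y_m^3-y_n^3)(a_m^3-a_n^3).
\]
The last term is at least $(y_{n+1}^3-y_n^3)(a_{n+1}^3-a_n^3)$, which is $S^2$ times a positive number depending only on $n$. The numbers $G_{nm}$ with $n<n_0$ do not depend on $S$. They are bounded below, because for each such $n$ we have $G_{nm}=G_n+G_m>G_n$ for all but finitely many $m$. Fixing $S$ large enough makes $\{(y_n,a_n):n\ge1\}$ monotone.

\medskip\noindent\emph{Step 4: Maximality of the sum.}
For each $u\in H^1$ we add the pair
\[
\big((u,0,0),\ (-u',0,t(u))\big),
\]
with $t(u)\ge0$ to be chosen. The monotonicity product of any two added pairs is $0$. The monotonicity product of an added pair with $(y_n,a_n)$ is
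\[
G_n-\scal{u}{a_n^1+(y_n^1)'}+y_n^3a_n^3+t(u)|y_n^3| .
\]
By \eqref{e:taylor} and \eqref{e:ya}, $\|a_n^1+(y_n^1)'\|=O(\varepsilon^{1-\alpha})$, which is $o(G_n)$ by \eqref{e:Gn}. So the sum of the first 3 terms is positive for all but finitely many $n$. A large $t(u)$ takes care of the remaining $n$.

We obtain a monotone set $\Gamma$, and Lemma~\ref{l:realize} provides a maximal monotone $A$ that generates the prescribed trajectory. The monotone operator $A+B+C$ extends the operator
\[
(u,0,0)\mapsto\{-u'\}\times L^2\times\RR,\qquad u\in H^1 .
\]
The latter is maximal monotone, since $u\mapsto u-u'$ maps $H^1$ onto $L^2$. So the two coincide. Thus $\zer(A+B+C)=\{0\}$, and $A+B=(A+B+C)-C$ is maximal monotone.
\end{proof}

The same examples show that the rescaling in \eqref{e:V} is essential. Suppose one simply uses $\gamma_{n+1}$ throughout iteration $n$ of \eqref{e:FDRF}. For $p>1/2$ the example is unchanged. For $p<1/2$, the recursion \eqref{e:mode} holds for $z_n(k)=(1+i\gamma_{n+1}k)x_n(k)$, and the same growth follows. For $p=1/2$, the factor $\lambda^{1+\alpha}$ in $Q$ becomes $\lambda^\alpha$, and $\lambda$ becomes $1$ in $y_n^3$. The proof above then applies with $\chi=1/2$, for every $\gamma>0$. So without the rescaling, no power law works.

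\section{Comparison with Other Methods}\label{s:comparison}

\paragraph{Reflected methods.}
The forward-reflected-Douglas--Rachford method \cite{RV} and the methods of Rieger and Tam \cite{RT} solve \eqref{e:prob} under (A1)--(A3) with constant steps. They evaluate $C$ once per iteration and keep information from earlier iterations. In contrast, \eqref{e:V} evaluates $C$ twice and keeps only $z_n$ and the current step size.

\paragraph{Primal-dual methods.}
The method of Combettes and Pesquet \cite{CP} and the projective splitting of Johnstone and Eckstein \cite{JE} also allow constant steps. They carry dual vectors in addition to the primal one.

\paragraph{Tseng.}
When $B=0$, \eqref{e:V} is FBF with variable steps, and this case shows the price of the schedule. On the rotation \eqref{e:rotation}, a constant step $\gamma<1/\mu$ converges linearly, whereas the steps $\gamma/\sqrt n$ make $|x_n|$ of exact order $n^{-\gamma^2\mu^2/2}$. We therefore make no claim that \eqref{e:V} is faster than the methods above. Its advantage over them is storage.

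\section{Conclusions}

No constant step size makes FDRF reliable, even if it is tailored to the problem. With the standard rescaling and a maximal monotone sum, the steps $\gamma/\sqrt n$ with $\gamma<1/\mu$ give weak convergence, and no other exponent or constant above $1/\mu$ does. Weak convergence at $\gamma=1/\mu$ remains open. Our counterexamples for $0<p<1/2$ and for $p=1/2$, $\gamma>1/\mu$ are infinite-dimensional, so more schedules may be admissible in finite dimensions.

\end{document}
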